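\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\title{The price of exact calibration in tests of\\ Gaussian latent tree structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

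\begin{document}
\maketitle

\begin{abstract}
We study tests of the hypothesis that $m$ Gaussian variables follow a latent tree model on some unspecified tree. Algebraic tests give up efficiency in order to hold their nominal size at singularities, and we ask whether such a loss is necessary. For exact calibration in high dimensions, it is. A conservative test detects every alternative at distance $\eps$ from $O(m\log m/\eps^2)$ observations. A test of constant size, and hence any unbiased test, needs order $m^{3/2}/\eps^2$, even against diffuse alternatives that are far from all complex solutions of the model's equations. Unbiased estimates of polynomial constraints of any degree meet the same barrier. Against these alternatives the bound is attained by an exact test built from Kelley's pentad. We also find the trade-off between the two extremes: for $\delta\ge e^{-m}$, keeping the size within $\delta$ of its nominal value has minimax sample complexity $m\sqrt{\log(1/\delta)}/\eps^2$, up to logarithmic factors in $m$.
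\end{abstract}

\section{Introduction}

A latent tree model explains the dependence among observed variables by a tree, some of whose nodes are hidden. Before choosing a tree, one would like to know whether any tree is compatible with the data \citep{Shiers}. This hypothesis is highly singular, since the models of all trees meet where the variables are independent. At singular points the usual approximations for likelihood ratio and Wald statistics fail \citep{Drton09,DrtonXiao}. Working with a specified tree, \citet{LeungDrton} proposed to estimate polynomial constraints unbiasedly, and accepted a loss of efficiency in return for a size that stays near the nominal level at regular and singular points alike. \citet{SDL} and \citet{LeungSturma} developed the proposal with incomplete U-statistics. These works leave open whether the loss belongs to the particular statistics or to the goal.

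The exact form of the goal is a similar test, one whose rejection probability is constant on the null hypothesis. \citet{Wijsman} and \citet{Linnik} constructed similar tests in exponential families by means of differential operators. \citet{McCormack} characterized the multinomial hypotheses that have an unbiased test and studied the smallest sample size at which one exists. \citet{ZRW} showed that, for a finite null hypothesis, a nontrivial exact $p$-value exists precisely when the alternative lies outside the linear span of the null distributions. These results concern existence. Minimax results such as those of \citet{CaiMa} for covariance matrices and \citet{Choo} for latent tree Ising models give sample sizes in high dimensions, but they bound the type I error only from above. We know of no earlier result showing that constant size costs a power of the dimension in a model of this kind.

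This paper proves such a result. Section~\ref{sec:main} states it: exact calibration multiplies the required sample size by $\sqrt m$, up to a logarithm. Section~\ref{sec:lower} proves the lower bound by approximating a mixture of alternatives with a \emph{signed} mixture of null distributions. The approximation works as long as a certain random graph is likely to be a forest, which explains the exponent $3/2$. Section~\ref{sec:upper} constructs an exact and unbiased test that attains the bound. It also shows that, against the same alternatives, exactness costs at most a constant factor when the tree is specified. Section~\ref{sec:discussion} describes what remains open, and Section~\ref{sec:supp} contains the deferred proofs.

\paragraph*{Notation.}
We write $[m]=\{1,\dots,m\}$ and $A'$ for the transpose of $A$. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product of matrices or tensors. A uniform average is written $\ave$. For a signed measure $\tilde Q$ and a probability measure $Q$, we set $\chi^2(\tilde Q,Q)=\int(d\tilde Q/dQ-1)^2\,dQ$. Positive constants $c$ and $C$ may change from line to line and never depend on $m$, $n$, $\eps$ or $\delta$.

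\section{Calibrated tests of tree structure}\label{sec:main}

We use the general latent trees of \citet{LeungDrton}. The observed variables $X_1,\dots,X_m$ are nodes of a tree $T$, not necessarily leaves, and every other node has degree at least three. The model $\mathcal M_{\bf X}(T)$ consists of the marginals of the centered Gaussian distributions that are Markov with respect to $T$. In it, the correlation of two variables is the product of the edge correlations on the path between them.

We index a nonsingular distribution by its precision matrix $K=\Sigma^{-1}$, and let $\cT$ be the set of all $K$ that belong to $\mathcal M_{\bf X}(T)$ for some $T$. Every marginal of a Gaussian graphical model on a forest lies in $\cT$. To see this, join the components by edges of correlation zero, delete latent leaves and suppress latent nodes of degree two.

\begin{lemma}\label{lem:splits}
Let $m\ge5$. Every latent tree $T$ has a family of splits $A|A^c$ of $[m]$ such that $K_{A,A^c}$ has rank at most one throughout $\mathcal M_{\bf X}(T)$. One of these splits has at least $m/3$ indices on each side. Any five indices are divided two against three by one of them.
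\end{lemma}

\begin{proof}
By inserting edges of correlation one, we may turn $T$ into a trivalent tree whose leaves are the observed variables. We take the splits given by its edges. The path product formula shows that $\Sigma_{A,A^c}$ has rank at most one, and so does $K_{A,A^c}=-K_{A,A}\Sigma_{A,A^c}(\Sigma_{A^c,A^c})^{-1}$. The largest branch at a centroid gives the balanced split. The last claim holds because the subtree spanned by five leaves has a pair of sibling leaves.
\end{proof}

A test is a function $\phi$ of $n$ independent observations with values in $[0,1]$, so randomization is allowed. We fix a level $\alpha$ and a target power $1-\beta$ with $0<\alpha<1-\beta<1$. Call $\phi$ \emph{$\delta$-calibrated} if
\[
|\E_K\phi-\alpha|\le\delta\qquad\text{for all }K\in\cT,
\]
and \emph{exact} if this holds with $\delta=0$. Power functions are continuous and $\cT$ has empty interior, so every unbiased test of level $\alpha$ is exact.

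Distance is measured by $d(K,K_0)=\|K_0^{1/2}K^{-1}K_0^{1/2}-I\|$. By \citet[Theorem 1.1]{DMR}, the total variation distance between the two normal distributions satisfies
\begin{equation}\label{eq:tv}
\tfrac1{100}\min\{1,d(K,K_0)\}\le {\rm TV}(K,K_0)\le\tfrac32\min\{1,d(K,K_0)\}.
\end{equation}
Throughout, $\rho=8\eps/m$. We consider two classes of alternatives,
\begin{align*}
\cA(\eps)&=\{K: d(K,K_0)\ge\eps\text{ for all }K_0\in\cT\},\\
\cD(\eps)&=\{K:\rho/2\le|K_{pq}|\le2\rho\text{ for all }p\ne q,\ \ \|K-I\|_{\rm op}\le\rho m^{3/4}\}.
\end{align*}
The members of $\cD(\eps)$ are called \emph{diffuse}: all pairs interact weakly, and no direction dominates. Examples come from the recursive regressions $X_q=\sum_{p<q}B_{pq}X_p+e_q$ with independent standard normal errors. Here $B$ is strictly upper triangular, and the precision matrix is
\[
K_B=(I-B)(I-B)'.
\]
Let $\cB$ be the set of such $B$ whose entries above the diagonal all equal $\pm\rho$.

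\begin{lemma}\label{lem:diffuse}
Let $\eps\le1/32$ and let $m$ be large.
\begin{enumerate}
\item[(a)] Every $K\in\cD(\eps)$ has Frobenius distance at least $2\eps$ from every complex symmetric matrix that satisfies the polynomial equations valid on $\cT$. In particular, $\cD(\eps)\subset\cA(\eps)$.
\item[(b)] The fraction of $B\in\cB$ with $K_B\in\cD(\eps)$ tends to one as $m\to\infty$, uniformly in $\eps$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:pfdiffuse}. Part (a) matters for the interpretation of what follows. Power functions are analytic, so an exact test can be blind to alternatives that violate only the inequality constraints of a model. Diffuse alternatives are not of this kind. We can now state the main result.

\begin{theorem}\label{thm:main}
There are positive constants $c,C,\eps_0,m_0$, depending only on $\alpha$ and $\beta$, such that the following hold for $m\ge m_0$, $0<\eps\le\eps_0$ and $0\le\delta\le c$.
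\begin{enumerate}
\item[(i)] If a $\delta$-calibrated test has power at least $1-\beta$ on $\cD(\eps)$, then
\[
n\ge c\,\frac{m}{\eps^2}\,\sqrt{\min\Big\{m,\ 1+\frac{\log(1/\delta)}{\log m}\Big\}}.
\]
In particular, an exact or unbiased test needs $n\ge c\,m^{3/2}/\eps^2$.
\item[(ii)] If $\delta\ge e^{-m}$ and $n\ge Cm\big(\log m+\sqrt{\log(1/\delta)}\big)/\eps^2$, there is a test of $\cT$ against $\cA(\eps)$ with both error probabilities at most $\delta$. There is then also a $\delta$-calibrated test with power at least $1-\beta$ on $\cA(\eps)$.
\item[(iii)] If $n\ge Cm^{3/2}/\eps^2$, there is an exact and unbiased test of $\cT$ with power at least $1-\beta$ on $\cD(\eps)$.
\item[(iv)] If the tree $T$ is specified and $n\ge Cm/\eps^2$, there is an exact and unbiased test of $\mathcal M_{\bf X}(T)$ with power at least $1-\beta$ on $\cD(\eps)$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give the minimax sample size against all of $\cA(\eps)$ for $e^{-m}\le\delta\le c$, up to logarithmic factors in $m$. In this range, holding the size within $\delta$ of $\alpha$ is about as expensive as holding it below $\delta$. Parts (i) and (iii) show that against diffuse alternatives the cost stops growing near $\delta=e^{-m}$, and they determine the cost of exactness up to a constant.

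The lower bound also has a form that refers to no critical value.

\begin{corollary}\label{cor:invariants}
For every $\eta>0$ there are $c,\eps_0,m_0>0$ such that the following holds for $m\ge m_0$, $\eps\le\eps_0$ and $n\le c\,m^{3/2}/\eps^2$. Let $f$ be a polynomial of any degree, in $\Sigma$ or in $K$, that vanishes on $\cT$. Then every unbiased estimator $Z$ of $f$ satisfies
\[
\ave_{B\in\cB}\,(\E_{K_B}Z)^2\le\eta\,\ave_{B\in\cB}\,\Var_{K_B}Z.
\]
\end{corollary}

The corollary covers the products of \citet{LeungDrton}, complete and incomplete U-statistics, and unbiased estimates of sums of squared constraints. For all of them the signal is on average a small fraction of the noise, at sample sizes far beyond those at which a reliable test exists. The proof is in Section~\ref{sec:pfcor}.

\section{Signed mixtures of trees}\label{sec:lower}

Write $P_B$ for the law of $n$ observations with precision matrix $K_B$, and put $Q=\ave_{B\in\cB}P_B$. The usual route to a lower bound approximates $Q$ by a mixture of null distributions. By Theorem~\ref{thm:main}(ii), this is impossible once $n$ is much larger than $m\log m/\eps^2$. An exact test, however, also integrates to $\alpha$ against every signed mixture of total mass one, which is the observation behind the span criterion of \citet{ZRW}. We construct a signed mixture close to $Q$ and control the size of its weights.

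We identify a graph on $[m]$ with its edge set. For an integer $0\le J\le m$, let $\cF_J$ be the family of forests with at most $J$ edges. Let $\cB_J$ be the set of strictly upper triangular matrices with entries in $\{0,\pm\rho\}$ and support in $\cF_J$.

\subsection{From latent trees to polytrees}

For $B\in\cB_J$, the matrix $K_B$ belongs to a polytree model, in which a variable may have several independent parents. It need not lie in $\cT$. Nevertheless, calibration carries over to it.

\begin{lemma}\label{lem:continuation}
There is an absolute constant $\theta\in(0,1)$ with the following property. If $\eps\le1/32$, $n\rho^2\le1$ and $\phi$ is $\delta$-calibrated, then
\[
|\E_{K_B}\phi-\alpha|\le e^{6J}\delta^{\theta}\qquad\text{for all }B\in\cB_J.
\]
Moreover, every polynomial in $\Sigma$ or $K$ that vanishes on $\cT$ vanishes at these $K_B$.
\end{lemma}

\begin{proof}
Let $K(s)=I-B-B'+sBB'$, so that $K(1)=K_B$. Since $\|B\|\le\rho m\le1/4$, we have $K(0)\succeq I/2$. The eigenvalues $\lambda_p\ge0$ of $K(0)^{-1}BB'$ therefore satisfy
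\[
\sum_p\lambda_p\le2\|B\|^2\le\min\{2J\rho^2,\,1/8\}.
\]
Hence $K(s)$ is positive definite for real $|s|<8$.

We claim that $K(s)\in\cT$ for $-1\le s<0$. Put $M=|s|^{1/2}B+|s|^{-1/2}I$ and introduce latent variables $H_1,\dots,H_m$, with joint precision matrix
\[
\begin{pmatrix}(1+|s|^{-1})I&M\\ M'&I\end{pmatrix}
\]
for $(X,H)$. The Schur complement $(1+|s|^{-1})I-MM'$ equals $K(s)$. So the joint matrix is positive definite, and $X$ has precision matrix $K(s)$. In the graph of the joint matrix, $H_q$ is adjacent to $X_q$ and to those $X_p$ with $B_{pq}\ne0$. Contracting the disjoint edges $X_qH_q$ gives the support of $B$, without loops or parallel edges. The graph is thus a forest, which proves the claim. The assertion about polynomials follows, because they restrict to rational functions of $s$.

Now let $g(s)$ be the integral of $\phi-\alpha$ against the density of $n$ observations with precision matrix $K(s)$. The formula for this density extends to complex $|s|<8$, and $g$ is holomorphic there. For $|s|\le2$, integrating the modulus of the density gives
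\[
|g(s)|\le\prod_p\Big(\frac{|1+s\lambda_p|}{1+\lambda_p\operatorname{Re}s}\Big)^{n/2}
\le\prod_p\Big(\frac{1+2\lambda_p}{1-2\lambda_p}\Big)^{n/2}
\le\exp\Big(3n\sum_p\lambda_p\Big)\le e^{6J}.
\]
On the segment $[-1,-1/2]$ we have $|g|\le\delta$. The two-constants theorem \citep[Section 4.3]{Ransford} yields $|g(1)|\le\delta^\theta e^{6J(1-\theta)}$. Here $\theta$ is the harmonic measure of the segment, seen from $1$, in the disc of radius $2$ with the segment removed.
\end{proof}

\subsection{Independent observations on the edges}

We first build the signed mixture in a simpler experiment. For a number $N>0$, let $\Gamma_B$ be the law of independent variables
\[
Y_{pq}\sim N(\sqrt N B_{pq},1),\qquad 1\le p<q\le m.
\]
Put $r=\sqrt N\rho$ and $\Gamma=\ave_{B\in\cB}\Gamma_B$.

\begin{lemma}\label{lem:mobius}
Suppose that $r^4=\kappa(J+1)/m^2$ with $\kappa\le1/100$. Then there are real weights $a_B$, $B\in\cB_J$, such that
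\begin{equation}\label{eq:weights}
\sum_Ba_B=1,\qquad\sum_B|a_B|\le m^{2J},
\end{equation}
and $\tilde\Gamma=\sum_Ba_B\Gamma_B$ satisfies $\chi^2(\tilde\Gamma,\Gamma)\le50\kappa$.
\end{lemma}

\begin{proof}
For a pair $e$, let $\ell_e=\exp(-r^2/2)\cosh(rY_e)$. Then
\[
\frac{d\Gamma}{d\Gamma_0}=\prod_e\ell_e=\sum_G\prod_{e\in G}(\ell_e-1),
\]
where $G$ runs over all graphs on $[m]$. We define $\tilde\Gamma$ by keeping only the small forests:
\[
\frac{d\tilde\Gamma}{d\Gamma_0}=\sum_{F\in\cF_J}\prod_{e\in F}(\ell_e-1).
\]
The function $\ell_e-1$ is the density of $\frac12N(r,1)+\frac12N(-r,1)-N(0,1)$ with respect to $N(0,1)$. So $\tilde\Gamma$ has the required form, its total mass is one, and
\[
\sum_B|a_B|\le\sum_{F\in\cF_J}2^{|F|}\le\big(1+m(m-1)\big)^J\le m^{2J}.
\]

To compare $\tilde\Gamma$ with $\Gamma$, we expand again in variables that are orthogonal under $\Gamma$. Put $\xi_e=1-1/\ell_e$. Under $\Gamma$ these are independent, with mean $\int(\ell_e-1)\,d\Gamma_0=0$ and variance
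\[
v=\int\frac{(\ell_e-1)^2}{\ell_e}\,d\Gamma_0\le\exp(r^2/2)\,(\cosh r^2-1)\le r^4,
\]
where we used $r\le1$. Since $\ell_e-1=\ell_e\xi_e$ and $1=\ell_e(1-\xi_e)$,
\[
\frac{d\tilde\Gamma}{d\Gamma}=\sum_{F\in\cF_J}\prod_{e\in F}\xi_e\prod_{e\notin F}(1-\xi_e)=\sum_G\mu(G)\prod_{e\in G}\xi_e,
\qquad
\mu(G)=\sum_{F\subset G,\ F\in\cF_J}(-1)^{|G\setminus F|}.
\]
As $\mu(\emptyset)=1$, orthogonality gives
\begin{equation}\label{eq:chi}
\chi^2(\tilde\Gamma,\Gamma)=\sum_{G\ne\emptyset}\mu(G)^2v^{|G|}.
\end{equation}
We always have $\mu(G)^2\le4^{|G|}$. Consider the graphs with $j$ edges.

Suppose first that $1\le j\le J$. If $G$ has a vertex of degree one, the edge at that vertex lies on no cycle. Adding or removing this edge pairs off the terms of $\mu(G)$ with opposite signs, so $\mu(G)=0$. Every other $G$ has at most $j$ non-isolated vertices. The number of such graphs is at most
\[
\binom mj\binom{\binom j2}{j}\le\Big(\frac{em}{j}\Big)^j\Big(\frac{ej}{2}\Big)^j=\Big(\frac{e^2m}{2}\Big)^j.
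\]
They contribute at most $(2e^2mv)^j\le(30\kappa)^j$ to \eqref{eq:chi}.

If $j\ge J+1$, there are at most $(em^2/(2j))^j$ graphs in all. They contribute at most $(2em^2v/j)^j\le(2e\kappa)^j$. Summing the two geometric series gives the bound $50\kappa$.
\end{proof}

For $J=m$, the hypothesis of the lemma says that $mr^4$ is small. This is the range in which a random graph with edge probability $r^4$ is likely to have no cycle.

\subsection{Transfer to Gaussian samples}

The entries of a sample covariance matrix are dependent, so Lemma~\ref{lem:mobius} does not apply to them directly. An ordinary normal approximation is of no use either, because its error would be multiplied by $\sum|a_B|$. Instead we generate the sample from $Y$ with no error at all, outside an event of exponentially small probability. Each step uses the classical comparison of linear normal experiments \citep{HansenTorgersen}.

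\begin{proposition}\label{prop:signed}
For every $\eta\in(0,1)$ there are $c,\eps_0,m_0>0$ with the following property. If $m\ge m_0$, $\eps\le\eps_0$, $0\le J\le m$ and $n\le c\,m\sqrt{J+1}/\eps^2$, then there are weights satisfying \eqref{eq:weights} such that $\tilde Q=\sum_{B\in\cB_J}a_BP_B$ has $\chi^2(\tilde Q,Q)\le\eta$.
\end{proposition}

\begin{proof}
Take $\kappa=\eta/100$, and take $r$ and the weights from Lemma~\ref{lem:mobius}. Then
\[
N=\frac{r^2}{\rho^2}=\frac{m\sqrt{\kappa(J+1)}}{64\,\eps^2}.
\]
With $c=\sqrt\kappa/4096$ and $\eps_0^2\le c$, we have $n\le N/64$ and $N\ge64m\sqrt{J+1}$.

Let $\bX$ be the $n\times m$ data matrix. Write $x_q$ for its $q$th column and $\bX_{<q}$ for its first $q-1$ columns, and let $\cG=\{\|\bX\|_{\rm op}^2\le N\}$. Given $Y$, draw the columns in turn from
\[
x_q\sim N\big(N^{-1/2}\,\bX_{<q}Y_q,\ \ I-N^{-1}\bX_{<q}\bX_{<q}'\big),\qquad Y_q=(Y_{pq})_{p<q}.
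\]
Abort as soon as the columns drawn so far have squared operator norm above $N$. Until then, the covariance matrix in the display is positive semidefinite.

Under $\Gamma_B$, the vector $Y_q$ is independent of the earlier columns. Given those columns, $x_q$ therefore has law $N(\sum_{p<q}B_{pq}x_p,\,I)$, as it does under $P_B$. So this procedure, which does not depend on $B$, maps $\Gamma_B$ to the restriction of $P_B$ to $\cG$. By linearity it maps $\Gamma$ and $\tilde\Gamma$ to the restrictions of $Q$ and $\tilde Q$. Conditional Jensen's inequality gives
\[
\int_{\cG}(d\tilde Q/dQ-1)^2\,dQ\le\chi^2(\tilde\Gamma,\Gamma)\le\eta/2.
\]

It remains to treat $\cG^c$. For $B\in\cB\cup\cB_J$ we have $\bX=\bX_0(I-B)^{-1}$ under $P_B$, where $\bX_0$ has independent standard normal entries. Thus $\|\bX\|_{\rm op}\le2\|\bX_0\|_{\rm op}$. The probability that $\|\bX_0\|_{\rm op}$ exceeds $\sqrt n+\sqrt m+t$ is at most $e^{-t^2/2}$, and $\sqrt n+\sqrt m\le\sqrt N/4$. Hence
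\begin{equation}\label{eq:bad}
P_B(\cG^c)\le e^{-N/32}.
\end{equation}
Let $B\in\cB_J$ and $\bar B\in\cB$, and put $\Delta=K_B^{-1/2}K_{\bar B}K_B^{-1/2}-I$. Then $\|\Delta\|\le C\eps$. Also $\det(I+\Delta)=1$, because both precision matrices have determinant one. Since $\log(1-2x)+2\log(1+x)\ge-Cx^2$ for small $x$,
\[
\int\Big(\frac{dP_B}{dP_{\bar B}}\Big)^2dP_B=\det(I-2\Delta)^{-n/2}\le e^{Cn\eps^2}.
\]
By the convexity of $1/x$, the Cauchy--Schwarz inequality and \eqref{eq:bad},
\[
\int_{\cG^c}\Big(\frac{dP_B}{dQ}\Big)^2dQ\le\ave_{\bar B\in\cB}\int_{\cG^c}\frac{dP_B}{dP_{\bar B}}\,dP_B\le e^{Cn\eps^2-N/64}\le e^{-N/128}
\]
if $\eps_0$ is small enough. Together with \eqref{eq:weights}, this gives
\[
\int_{\cG^c}(d\tilde Q/dQ-1)^2\,dQ\le2m^{4J}e^{-N/128}+2e^{-N/32}.
\]
Here $N/128\ge m\sqrt{J+1}/2$, while $4J\log m\le4\sqrt{m(J+1)}\log m$. The right side is therefore at most $\eta/2$ for large $m$, uniformly in $J$.
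\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $\eta$ so small that $\alpha+2\sqrt\eta<(1-\eta)(1-\beta)$, and assume $\delta^\theta\le\eta$. Let
\[
J=\min\Big\{m,\ \Big\lfloor\frac{\theta\log(1/\delta)}{6\log m}\Big\rfloor\Big\},
\]
with $J=m$ if $\delta=0$. Suppose that $n$ satisfies the bound in Proposition~\ref{prop:signed}. For large $m$ we then have $n\rho^2\le1$ and $m^{2J}e^{6J}\delta^\theta\le m^{3J}\delta^\theta\le\delta^{\theta/2}$. By Lemma~\ref{lem:continuation}, every $\delta$-calibrated test satisfies
\[
\int\phi\,dQ\le\int\phi\,d\tilde Q+\sqrt{\chi^2(\tilde Q,Q)}\le\alpha+\delta^{\theta/2}+\sqrt\eta\le\alpha+2\sqrt\eta.
\]
If the test had power $1-\beta$ on $\cD(\eps)$, Lemma~\ref{lem:diffuse}(b) would give $\int\phi\,dQ\ge(1-\eta)(1-\beta)$, a contradiction. So such a test needs $n>c\,m\sqrt{J+1}/\eps^2$, which implies the claim.
\end{proof}

\section{Testing with pentads}\label{sec:upper}

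\subsection{A constraint common to all trees}

When the tree is unknown, no individual tetrad is known to vanish. We use instead the polynomial
\[
\pi_{p_1\dots p_5}(K)=\frac1{10}\sum_{\sigma\in S_5}\sgn(\sigma)\,
K_{p_{\sigma1}p_{\sigma2}}K_{p_{\sigma2}p_{\sigma3}}K_{p_{\sigma3}p_{\sigma4}}K_{p_{\sigma4}p_{\sigma5}}K_{p_{\sigma5}p_{\sigma1}}.
\]
All ten symmetries of a pentagon are even permutations. So $\pi$ is a signed sum of twelve distinct monomials, one for each five-cycle on the given indices. It is the \emph{pentad} of \citet{Kelley}, familiar as a constraint on the covariance matrix of a two-factor model \citep{DSS}.

\begin{lemma}\label{lem:pentad}
All pentads of $K$ vanish for $K\in\cT$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:splits}, two of the five indices, say $p$ and $q$, have rows of the form $au$ and $bu$ on the other three. Suppose that $ab\ne0$. Multiplying row and column $p$ by $b/a$ multiplies the pentad by $(b/a)^2$. After this, exchanging $p$ and $q$ fixes the ten entries on which the pentad depends. It also reverses the sign of the pentad, which must therefore be zero. The case $ab=0$ follows by continuity.
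\end{proof}

\subsection{An exact test}

Let $f\ge0$ be a nonzero homogeneous polynomial of degree $k$ in $K$. We turn it into a test whose power equals $\alpha$ wherever $f$ vanishes. The principle is that of \citet{Wijsman}: multiplication by the natural parameter corresponds to a differential operator acting on statistics. Our task is to make the resulting statistic bounded, with constants that do not depend on $m$.

Divide the sample into $k$ blocks of size $\lfloor n/k\rfloor=\nu+m+1$. Let $W_l$ be the matrix of sums of squares and products in block $l$. Then $\hat K_l=\nu W_l^{-1}$ is unbiased for $K$. If $\tilde f$ is the symmetric $k$-linear form with $\tilde f(K,\dots,K)=f(K)$, then
\[
U=\tilde f(\hat K_1,\dots,\hat K_k)
\]
is unbiased for $f(K)$. As in \citet{LeungDrton}, the factors of each monomial come from independent data.

For $S\subset[k]$, let $\partial_S$ denote the tensor of derivatives taken once in each $\hat K_l$ with $l\in S$. Fix a smooth function $h:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1/2,\infty)$. For a large constant $L$, put
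\[
R=\sum_{S\subset[k]}\Big(\frac{L^2}{\nu}\Big)^{|S|}\|\partial_SU\|^2,
\qquad
\psi=\frac{h(U/\sqrt R)}{\sqrt R}\prod_{l=1}^k\min\big\{1,(5-\|\hat K_l\|_{\rm op})_+\big\}.
\]
Thus $\psi\ge0$ and $0\le U\psi\le1$. Let $\mathcal K_S$ act on a tensor by applying the map $M\mapsto\hat K_lM\hat K_l$ in each slot $l\in S$. For a small constant $\tau$, we define
\begin{equation}\label{eq:test}
Z=\sum_{S\subset[k]}\Big(-\frac2\nu\Big)^{|S|}\langle\partial_SU,\ \mathcal K_S\,\partial_S\psi\rangle,
\qquad
\phi=\alpha+\frac{1-\alpha}{1+\tau}\,Z.
\end{equation}
The term $S=\emptyset$ is the self-normalized estimate $U\psi$. The other terms are small corrections that make the size exact. On the null set where a derivative of $\psi$ fails to exist, we set $Z=0$.

\begin{proposition}\label{prop:exact}
There are $L$, $\tau$ and $C_0$, depending only on $k$, $\alpha$ and $\beta$, such that the following hold for $n\ge C_0m$.
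\begin{enumerate}
\item[(a)] The function $\phi$ takes values in $[0,1]$, and $\E_K\phi=\alpha+\frac{1-\alpha}{1+\tau}f(K)\,\E_K\psi$ for all $K$.
\item[(b)] We have $\E_K\phi\ge1-\beta$ whenever $\|K\|_{\rm op}\le2$ and
\begin{equation}\label{eq:snr}
\sum_{j=1}^k\Big(\frac{C_0}{n}\Big)^j\|\nabla^jf(K)\|^2\le f(K)^2.
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:pfexact}. By (a), the test is exact and unbiased for any hypothesis on which $f$ vanishes.

\subsection{Power against diffuse alternatives}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
For (iii), let $f$ be the sum of $\pi_{p_1\dots p_5}^2$ over all ordered five-tuples of distinct indices. It vanishes on $\cT$ by Lemma~\ref{lem:pentad}. We verify \eqref{eq:snr} for $K\in\cD(\eps)$.

The squares of the twelve monomials contribute at least $cm^5\rho^{10}$ to $f(K)$. A product of two different five-cycles contains some entry $K_{pq}$ exactly once. With the other three indices fixed, its sum over $p$ and $q$ has the form $a'K^\circ b$. Here $K^\circ$ is the off-diagonal part of $K$, and $\|a\|\|b\|\le m(2\rho)^9$. Since $\|K^\circ\|_{\rm op}\le2\rho m^{3/4}$, all such products together contribute $O(m^{19/4}\rho^{10})$. So $f(K)\ge cm^5\rho^{10}$ for large $m$.

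For (iv), let $M=K_{A,A^c}$ for the balanced split in Lemma~\ref{lem:splits}. Let $f$ be the sum of the squared $2\times2$ minors of $M$, which vanishes on $\mathcal M_{\bf X}(T)$. On $\cD(\eps)$,
\[
f(K)=\tfrac12\big(\|M\|^4-\|M'M\|^2\big)\ge\tfrac12\|M\|^2\big(\|M\|^2-\|M\|_{\rm op}^2\big)\ge cm^4\rho^4.
\]

In both cases $f$ has bounded coefficients, and each monomial is a $D$-regular multigraph with $w$ vertices and $k$ edges. We have $(D,w,k)=(4,5,10)$ for pentads and $(2,4,4)$ for tetrads, and we have shown that $f(K)\ge cm^w\rho^k$.

Consider a partial derivative of $f$ with respect to $j$ entries that together involve $u$ indices. It vanishes unless $u\ge2j/D$, and its absolute value is at most $Cm^{w-u}\rho^{k-j}$. There are at most $Cm^u$ such derivatives. Therefore
\[
\|\nabla^jf(K)\|^2\le Cm^{2w-2j/D}\rho^{2k-2j}\le Cf(K)^2\,(\rho^2m^{2/D})^{-j}.
\]
So \eqref{eq:snr} holds once $n\rho^2m^{2/D}$ exceeds a constant, that is, once $n\ge Cm^{2-2/D}/\eps^2$. This also ensures $n\ge C_0m$. Taking $D=4$ and $D=2$ gives the two claims.
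\end{proof}

\begin{remark}
The most obvious constraint for an unknown tree is the product of the three tetrads on four variables. Its square has $D=6$, and the calculation above then gives only $m^{5/3}$. The pentad does better because each variable occurs only twice in each monomial. Theorem~\ref{thm:main}(i) shows that no other constraint improves on it. The order in (iv) is optimal as well, even among conservative tests. This is Proposition~\ref{prop:signed} with $J=0$, where the argument reduces to a lower bound of the kind proved by \citet{CaiMa}.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have shown that, for the hypothesis of tree structure, exact calibration and optimal power cannot be had together. The obstruction is not visible in the rate $n^{-1/2}$ at fixed $m$, nor in the distance to the complex solutions of the constraints. It comes from the many models that meet at one singular point. An exact test must ignore every feature of the data that is supported on a forest, and so it can respond only when cycles become detectable.

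The scope of the results should be kept in mind. The polynomial loss concerns an unspecified tree, and it concerns exact or extremely accurate calibration. A bootstrap test whose size error is a negative power of $m$ incurs no polynomial loss from Theorem~\ref{thm:main}(i), although Corollary~\ref{cor:invariants} still applies to the unbiased estimates from which it is built. The test in part (ii) searches over all trees, and we make no claim that it can be computed efficiently. The test \eqref{eq:test} is explicit, but it is randomized and its constants have not been tuned for practical use.

Two questions seem most worth pursuing. First, our exact test is proved to be optimal only against diffuse alternatives. We do not know whether $m^{3/2}/\eps^2$ observations suffice, up to logarithms, against every alternative that is $\eps$-far from the complex solutions of the equations of $\cT$. Second, Lemma~\ref{lem:mobius} uses little about the normal distribution. It would be interesting to know whether phylogenetic invariants for discrete characters meet the same barrier.

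\section{Supplementary material}\label{sec:supp}

This section contains the proofs that were deferred above.

\subsection{Proof of Lemma~\ref{lem:diffuse}}\label{sec:pfdiffuse}

(a) Consider the complex symmetric matrices $K_0$ that have a block of rank at most one on some split with both sides of size at least $m/3$. They form an algebraic set, which contains $\cT$ by Lemma~\ref{lem:splits}. So it suffices to treat such $K_0$. For $K\in\cD(\eps)$, the corresponding block has squared Frobenius norm at least $\rho^2m^2/18$ and squared operator norm at most $\rho^2m^{3/2}$. The Eckart--Young theorem, applied to the block and its transpose, gives
\[
\|K-K_0\|^2\ge2\rho^2m^2\big(\tfrac1{18}-m^{-1/2}\big)\ge\tfrac1{16}\rho^2m^2=4\eps^2.
\]
For $K_0\in\cT$ it follows that $d(K,K_0)=\|K^{-1/2}(K_0-K)K^{-1/2}\|\ge2\eps/\|K\|_{\rm op}\ge\eps$.

(b) We have $K_B-I=-B-B'+BB'$. The entries of $BB'$ are at most $m\rho^2\le\rho/2$ in absolute value, so the entrywise condition always holds. For independent random signs, $\|B\|_{\rm op}\le C\rho\sqrt m$ with probability at least $1-2e^{-m}$ \citep[Theorem 4.4.5]{Vershynin}. On this event $\|K_B-I\|_{\rm op}\le3\|B\|_{\rm op}\le\rho m^{3/4}$ for large $m$. \qed

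\subsection{Proof of Corollary~\ref{cor:invariants}}\label{sec:pfcor}

We use Proposition~\ref{prop:signed} and the notation of its proof, with $J=m$ and $\eta<1/4$. Put $f_B=\E_{K_B}Z$ and $V=\int Z^2\,dQ$, and assume $V<\infty$, since otherwise there is nothing to prove. By Lemma~\ref{lem:continuation}, $\int Z\,d\tilde Q=0$. As in the variance bounds of \citet{Barankin}, the Cauchy--Schwarz inequality gives
\[
\Big(\ave_{B\in\cB}f_B\Big)^2=\Big(\int Z\,d(Q-\tilde Q)\Big)^2\le\eta V.
\]

To bound the variance of $f_B$, let $B$ be uniform on $\cB$, draw $Y$ from $\Gamma_B$, and generate $\bX$ from $Y$. Let $\bar Z(Y)$ be the conditional expectation of $Z$ given $Y$, with $Z$ set to zero if the procedure aborts. Then $\E\bar Z^2\le V$ and
\[
f_B=\E[\bar Z\mid B]+\int_{\cG^c}Z\,dP_B.
\]
By \eqref{eq:bad}, the last term has mean square at most $e^{-N/32}V$. The pairs $(B_{pq},Y_{pq})$ are independent, and each has squared maximal correlation $\E\tanh^2(rY_{pq})\le2r^2$. The maximal correlation of a product of independent pairs is the largest of the individual ones \citep{Witsenhausen}. Hence $\Var\E[\bar Z\mid B]\le2r^2V$.

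Since $r\to0$ and $N\to\infty$ as $m\to\infty$, we obtain
\[
\ave_Bf_B^2\le(\eta+4r^2+2e^{-N/32})V\le2\eta V
\]
for large $m$. Finally, $V=\ave_Bf_B^2+\ave_B\Var_{K_B}Z$. This proves the claim with $4\eta$ in place of $\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{sec:pfexact}

We choose $\tau\le\alpha$ first, then $L$, and then $C_0$. In particular, we may assume that $\nu\ge\max\{m,L^2,n/(2k)\}$.

\emph{Boundedness.} Put $t=\sqrt\nu/L\ge1$, and collect the tensors $t^{-|S|}\partial_SU$, $S\subset[k]$, in one vector $\Phi$. Then $R=\|\Phi\|^2$. Because $U$ is multilinear, $\partial_S\partial_{S'}U$ equals $\partial_{S\cup S'}U$ for disjoint sets and is zero otherwise. Hence $\|\partial_S\Phi\|\le t^{|S|}\sqrt R$. The product rule and the Cauchy--Schwarz inequality give
\[
\|\partial_SU\|\le t^{|S|}\sqrt R,\qquad\|\partial_SR\|\le(2t)^{|S|}R.
\]
On the region $x^2\le y$, the function $h(x/\sqrt y)/\sqrt y$, differentiated $a$ times in $x$ and $b$ times in $y$, is at most $Cy^{-(1+a)/2-b}$ in absolute value. Each of the $k$ remaining factors of $\psi$ depends on one block and is $1$-Lipschitz in Frobenius norm. The chain rule thus gives
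\begin{equation}\label{eq:psi}
\|\partial_S\psi\|\le Ct^{|S|}R^{-1/2},
\end{equation}
where $C$ depends only on $k$. On the support of $\psi$, the map $\mathcal K_S$ has operator norm at most $25^{|S|}$. So the term indexed by $S$ in \eqref{eq:test} is at most $C(50/L^2)^{|S|}$ in absolute value. For large $L$ we conclude that
\begin{equation}\label{eq:close}
|Z-U\psi|\le\tau.
\end{equation}
Thus $-\tau\le Z\le1+\tau$, and $0\le\phi\le1$.

\emph{Expectation.} The density of $W_l$ is proportional to $\det(W_l)^{\nu/2}\exp\{-\tr(KW_l)/2\}$. The derivative of $\hat K_l$ with respect to $W_l$ in direction $M$ is $-\hat K_lM\hat K_l/\nu$. Let $g$ be a bounded Lipschitz function of $\hat K_l$ that vanishes for $\|\hat K_l\|_{\rm op}>5$. Its support stays away from the singular matrices $W_l$, so integration by parts produces no boundary term. The result is the identity of Stein and \citet{Haff},
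\[
K\,\E_Kg=\E_K\Big[\hat K_l\,g-\frac2\nu\,\hat K_l(\nabla g)\hat K_l\Big].
\]
The term $S=[k]$ of $R$ is a positive constant, so \eqref{eq:psi} allows us to apply this identity in each block in turn, starting from $\psi$. Contracting the resulting tensor with $\tilde f$ gives $f(K)\,\E_K\psi=\E_KZ$. This proves (a).

\emph{Power.} The second moments of the inverse Wishart distribution \citep{vonRosen} give, for symmetric $M$ and $\|K\|_{\rm op}\le2$,
\[
\Var\langle M,\hat K_l\rangle=\frac{2(\tr MK)^2+2\nu\tr(MKMK)}{(\nu+1)(\nu-2)}\le\frac{C_1}{\nu}\|M\|^2,
\]
with an absolute constant $C_1$. Let $u_S$ be the value of $\|\partial_SU\|^2$ at $(K,\dots,K)$. Then $u_\emptyset=f(K)^2$ and $u_S\le\|\nabla^{|S|}f(K)\|^2$. Expand $\partial_SU$ in the independent centered matrices $\hat K_l-K$. The terms of the expansion are orthogonal, so
\[
\E_K\|\partial_SU\|^2\le\sum_{S'\supset S}(C_1/\nu)^{|S'\setminus S|}\,u_{S'}.
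\]
Summing over $S$, we find
\[
\E_K\big[(U-f(K))^2+(R-U^2)\big]=\E_KR-f(K)^2\le\sum_{S\ne\emptyset}\Big(\frac{L^2+C_1}{\nu}\Big)^{|S|}u_S\le\tau^3f(K)^2,
\]
where the last step uses \eqref{eq:snr} with $C_0$ large. Note that \eqref{eq:snr} forces $f(K)>0$.

By Markov's inequality, with probability at least $1-\tau$ we have both $U\ge(1-\tau)f(K)$ and $R-U^2\le\tau^2f(K)^2$. For small $\tau$ these imply $U/\sqrt R\ge1-\tau$. The lower tail bound for the least singular value of a Gaussian matrix \citep[Theorem 4.6.1]{Vershynin} shows that, for large $C_0$, all $\|\hat K_l\|_{\rm op}$ are at most $4$ with probability at least $1-\tau$. On both events, \eqref{eq:close} gives $Z\ge1-2\tau$ and hence $\phi\ge1-3\tau$. So $\E_K\phi\ge1-5\tau$, and we take $\tau\le\beta/5$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

We learn a candidate from one third of the sample and check it on the rest, following the strategy of \citet{ADK}. For convenience, let each third have $n$ observations.

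\emph{Learning.} We use the minimum distance method of Yatracos, as presented by \citet{DevroyeLugosi}. Let $\mathcal Y$ be the class of sets $\{x:x'(K_1-K_2)x>b\}$ with $K_1,K_2\in\cT$ and $b\in\mathbb R$. A latent tree has fewer than $2m$ nodes, so there are at most $(2m)^{2m}$ trees. On a given tree, the entries of $\Sigma$ are monomials of degree $O(m)$ in at most $3m$ standard deviations and edge correlations.

Fix two trees and clear the two determinants. Membership of a point $x$ in a set of $\mathcal Y$ is then decided by the sign of a polynomial of degree $O(m^2)$ in at most $6m+1$ parameters. Warren's bound states that $s\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDs/p)^p$ sign patterns \citep{GoldbergJerrum}. So $\mathcal Y$ cuts at most $(Cms)^{Cm}$ subsets out of $s$ points, and its VC dimension is $O(m\log m)$.

Choose $\hat K\in\cT$ to minimize, within $1/n$, the largest discrepancy over $\mathcal Y$ between its distribution and the empirical one. The total variation distance between two members of $\cT$ is attained on $\mathcal Y$. If $K\in\cT$, the VC bound and the bounded differences inequality \citep[Chapters 2--4]{DevroyeLugosi} therefore give
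\[
{\rm TV}(K,\hat K)\le C\sqrt{\frac{m\log m+\log(2/\delta)}{n}}\le\frac{\eps}{400}
\]
with probability at least $1-\delta/2$. Here we used $\log(1/\delta)\le m$. Put $d=d(K,\hat K)$. By \eqref{eq:tv}, $d\le\eps/4$ on this event. If instead $K\in\cA(\eps)$, then $d\ge\eps$ always.

\emph{Checking.} Multiply the remaining observations by $\hat K^{1/2}$. Their covariance matrix becomes $\Omega=I+\Delta$, with $\|\Delta\|=d$. Let $S_1$ and $S_2$ be the sample covariance matrices of the two remaining thirds, and put
\[
\hat D=\langle S_1-I,S_2-I\rangle=d^2+\langle S_1-\Omega,S_2-I\rangle+\langle\Delta,S_2-\Omega\rangle.
\]
Let $x=\log(12/\delta)\le2m$. For a fixed symmetric $M$, each of the bounds
\[
|\langle S_i-\Omega,M\rangle|\le C(1+d)\|M\|\sqrt{x/n},
\qquad
\|S_2-\Omega\|\le C(1+d)\,m/\sqrt n
\]
holds with probability at least $1-2e^{-x}$. The first is Bernstein's inequality, and the second follows from \citet[Theorem 4.6.1]{Vershynin}. Apply the first with $M=\Delta$ and, conditionally on $S_2$, with $M=S_2-I$. With probability at least $1-\delta/2$,
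\[
|\hat D-d^2|\le C(1+d)\,d\sqrt{x/n}+C(1+d)^2\,m\sqrt x/n\le(\eps^2+d^2)/8,
\]
provided that $n\ge Cm\sqrt x/\eps^2$ with a large constant. On this event $\hat D<\eps^2/2$ if $d\le\eps/4$, and $\hat D>\eps^2/2$ if $d\ge\eps$.

The test that rejects when $\hat D\ge\eps^2/2$ thus has both error probabilities at most $\delta$. If it is also made to reject with probability $\alpha$ when $\hat D<\eps^2/2$, it becomes $\delta$-calibrated and keeps power at least $1-\delta\ge1-\beta$. \qed

\end{document}
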